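# SQUARE-ROOT ROUND-TRIP UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Round-trip UCB (Anonymous, 2026) explores by the reconstruction error of a forward head followed by an inverse head. Its regret under noise is $\widetilde O(\gamma_T^{2/3}T^{2/3})$ after tuning, conditional on a noisy residual bound (NRB) that was certified only for vanishing noise. We keep the forward head and the single scalar bonus, and change how the inverse head is trained. Results: (i) the new residual dominates the elliptical width for arbitrary data, and is equivalent to it under a margin; (ii) the regret is $\widetilde O(\gamma_T\sqrt T+\sqrt{\gamma_T}\,\Sigma_\Delta)$, where $\Sigma_\Delta$ is the summed feature drift, either under NRB or, without NRB and at any bounded noise level, under a margin on the mean output; (iii) the earlier bound is tight up to logarithms for every bonus function of the earlier residual, so that residual costs $\Omega((dT)^{2/3})$ in dimension $d$ even when NRB holds; (iv) under nondegenerate noise NRB can fail for every output lift, and every such bonus then has linear regret. No conditioning of the design is needed, and contexts may repeat.

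## 1 Introduction

A reconstruction error is a good exploration bonus only if it shrinks at the same speed as the prediction error. After $n$ noisy observations of a direction, the prediction error is of order $n^{-1/2}$. For forward and inverse ridge heads $A,C$ trained on stored inputs $U$ and outputs $V$, Anonymous (2026), cited below as [RT], proved that

$$I-CA=\lambda MG^{-1},\qquad G=\lambda I+UU^\top,\qquad M=I+U(V^\top V+\lambda I)^{-1}U^\top. \tag{1}$$

This residual has two defects. If $M$ is bounded, it shrinks like $n^{-1}$, which is too fast. If the outputs are noisy, $M$ can grow linearly, and the residual does not shrink at all. The first defect causes the $T^{3/4}$ and $T^{2/3}$ rates of [RT]. The second is excluded there by assuming NRB.

Two changes to the inverse head remove them. **Fitted outputs:** we train it on $AU$ in place of $V$, so that noise is averaged before inversion. This is the device of two-stage least squares. **Averaged weight decay:** we average $O(\log T)$ inverse heads into one matrix. The average discretizes the resolvent integral for an inverse square root (Balakrishnan, 1960), and is related to fractional Tikhonov filters (Bianchi et al., 2015). The main difficulty is that the forward head is noisy, may be singular, and does not commute with the design.

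The rate $\gamma_T\sqrt T$ is classical for width-based bonuses (Dani et al., 2008; Abbasi-Yadkori et al., 2011), and Ash et al. (2022) approximate the width by regression on random targets. Cycle consistency has also been used for uncertainty estimation outside bandits (Huang et al., 2023). We know of no regret bounds for a round trip through observation space other than those of [RT].

**Contributions.**

1. *Width sandwich* (Theorem 1): the new residual $\widetilde R_t$ and the width $\omega_t$ satisfy $\frac13\sqrt\lambda\,\omega_t\le\widetilde R_t\le6\kappa_t\sqrt\lambda\,\omega_t$, where $\kappa_t$ measures the margin of the fitted forward head.
2. *Square-root regret* (Theorem 2): the $T^{3/4}$ terms of [RT, Theorems 3 and 5] disappear under the hypotheses made there. A second version needs no NRB.
3. *Matching lower bound* (Theorem 3): no function of the ridge residual can achieve this. This settles open problem 1 of [RT].
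4. *Failure of NRB* (Theorem 4): a positive definite noise covariance does not imply NRB, which answers the first part of open problem 3 in that form.
5. *Need for a margin* (Proposition 1): without a margin, every linear inverse head can be forced into linear regret.

## 2 Setup and Assumptions

### 2.1 Model and algorithm

In round $t\le T$ the learner receives a finite set $\mathcal X_t$, which may depend on the past. It plays $x_t\in\mathcal X_t$ and observes $y_t=F^\star(x_t)+\xi_t$. The mean reward is $r^\star(x)=\mu^\top F^\star(x)$ for a known $\mu$, normalized so that $\|\mu\|\le1$. The regret is

$$\mathrm{Reg}(T)=\sum_{t\le T}\Big[\max_{x\in\mathcal X_t}r^\star(x)-r^\star(x_t)\Big].$$

Let $\mathcal H_t$ contain everything up to the choice of $x_t$. Given $\mathcal H_t$, the reward noise $\mu^\top\xi_t$ is centered and $\sigma$-sub-Gaussian.

The feature map $u_t(x)\in\mathbb R^p$ and the lift $v_t(y)=[y;\tau\phi_t(y)]$ are fixed before $y_t$ is seen. Put $w=[\mu;0]$. We use the store-once rule of [RT] with deterministic weights $a_t\in(0,1]$: the columns $a_tu_t(x_t)$ and $a_tv_t(y_t)$ are appended to $U_{t-1},V_{t-1}$ and never recomputed. Define

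$$G_t=\lambda I+U_{t-1}U_{t-1}^\top,\qquad A_t=V_{t-1}U_{t-1}^\top G_t^{-1},\qquad \widehat r_t(x)=w^\top A_tu_t(x),$$

$$\omega_t(x)=\|u_t(x)\|_{G_t^{-1}},\qquad \gamma_T=\log\det(I+\lambda^{-1}U_T^\top U_T).$$

**The inverse head.** Let $J=\lceil\log_4T\rceil$. Set $\pi_j=2^{-j-1}$ for $0\le j<J$ and $\pi_J=2^{-J}$, so that $\sum_j\pi_j=1$. Define

$$C_{t,j}=\arg\min_C\ \|U_{t-1}-CA_tU_{t-1}\|_F^2+4^j\lambda\big(\|C\|_F^2+\|CA_t\|_F^2\big), \tag{2}$$

$$\widetilde C_t=\sum_{j=0}^J\pi_jC_{t,j},\qquad \widetilde R_t(x)=\|(\widetilde C_tA_t-I)u_t(x)\|. \tag{3}$$

**Algorithm 1** (Square-Root Round-Trip UCB). Given $\lambda$, $b$ and $(a_t)$, in each round:

1. Fit $A_t$, and then $\widetilde C_t$ by (2)–(3).
2. Play $x_t\in\arg\max_{x\in\mathcal X_t}\big[\widehat r_t(x)+b\widetilde R_t(x)\big]$.
3. Observe $y_t$, store the weighted pair, and update the feature maps if they are trained.

**The ridge residual.** For unweighted columns, [RT] uses $C_t=U_{t-1}V_{t-1}^\top(V_{t-1}V_{t-1}^\top+\lambda I)^{-1}$. By (1), its residual at a feature vector $z$ is

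$$R_t(z)=\lambda\|M_{t-1}G_t^{-1}z\|\ \ge\ \lambda\|G_t^{-1}z\|. \tag{4}$$

**NRB** is the condition that $\|M_{t-1}\|\le\bar M$ for all $t$, with $M_{t-1}$ formed from the unweighted columns. Unmarked matrix norms are operator norms.

### 2.2 Assumptions

**H1 (Reward realizability).** There are a reference map $\bar u$ and a vector $\theta$ with $\|\theta\|\le S$ such that $r^\star(x)=\theta^\top\bar u(x)$ for all candidates.

**H2 (Drift).** There are deterministic budgets $\Delta_t$ with $S\|u_t(x)-\bar u(x)\|\le\Delta_t$ on $\mathcal X_t$. Write $\Sigma_\Delta=\sum_t\Delta_t$ and $E_\infty^2=\sum_t\Delta_t^2$.

**H3 (Boundedness).** We have $\|u_t(x)\|\le L$ on $\mathcal X_t$ and $\lambda\ge L^2>0$. A known $\Gamma$ bounds $\gamma_T$ on every history. Write $\ell=\Gamma+2\log(1/\delta)$.

**H4 (Margin in the mean).** Let $m_t=\mathbb E[v_t(y_t)\mid\mathcal H_t]$. There are a matrix $A^\star$ and constants $0<s_A\le S$ and $B_v\ge0$ with

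$$\|m_t-A^\star\bar u(x_t)\|\le\Delta_t,\qquad \|v_t(y_t)-m_t\|\le B_v,\qquad \|A^\star z\|\ge s_A\|z\|\ \text{ on }\operatorname{span}\{\bar u(x_t)\}_{t\le T}.$$

*Remarks.* Assumptions A1, A2 and A5 of [RT] give H1–H3 with $S=S_A$. The choice $\Gamma=p\log(1+T)$ is always valid, and any bound computed at $\lambda=L^2$ serves for all larger $\lambda$. Adding their A3 gives H4 if there is no noise, or if $\tau=0$ and the noise is centered and bounded. With noise and a nonlinear lift, H4 places realizability and the margin on the mean lift, the anchoring suggested in [RT, Fact 6.1].

**Weights.** We use weights and a number $D$ such that

$$\sum_ta_t^2\Delta_t^2\le D^2,\qquad \sum_ta_t^{-2}\le2T. \tag{5}$$

Unit weights satisfy (5) with $D=E_\infty$. When the schedule is known, as it is under the trust region of [RT], take $a_t^2=\min\{1,\Sigma_\Delta/(T\Delta_t)\}$, with $a_t=1$ if $\Delta_t=0$. For $\Sigma_\Delta>0$ this gives $a_t^2\Delta_t^2\le\Delta_t\Sigma_\Delta/T$ and $a_t^{-2}\le1+T\Delta_t/\Sigma_\Delta$. So (5) holds with

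$$D=\Sigma_\Delta/\sqrt T\le E_\infty .$$

**Why conditioning must be dropped.** We never use the conditioning assumption A4 of [RT]. That assumption forces $\varsigma:=\lambda_{\min}(U_{T-1}^\top U_{T-1})^{1/2}\ge2E_\infty/s_A$. Since $\varsigma^2\le\lambda$, it follows that $\gamma_T\ge(T-1)\varsigma^2/(2\lambda)$, and so $S_A\sqrt{2\lambda T\gamma_T}\ge2E_\infty(T-1)$. Under A4, the first term of their regret bound is therefore linear in $T$ whenever $E_\infty$ is a positive constant.

## 3 The Identity and the Width Sandwich

For $\nu\ge0$ put

$$\psi(\nu)=\sum_{j=0}^J\frac{\pi_j}{\nu+4^j},\qquad f(\nu)=1-\nu\psi(\nu)=\sum_{j=0}^J\frac{\pi_j}{1+4^{-j}\nu}.$$

The filter $f$ behaves like $(1+\nu)^{-1/2}$. Fact A.1 shows that on $[0,4^J]$,

$$\psi(\nu)\le\frac1{1+\nu},\qquad \sqrt{1+\nu}\,f(\nu)\le2,\qquad \frac{\sqrt\nu\,\psi(\nu)}{f(\nu)}\le\frac52. \tag{6}$$

Let $\kappa_t$ be the least number $\ge1$ such that

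$$\|z\|^2\le\kappa_t^2\big(\|A_tz\|^2+\lambda\|z\|_{G_t^{-1}}^2\big)\qquad\text{for all }z\in\mathbb R^p. \tag{7}$$

It is always finite. It is of constant order when every direction is either visible in the fitted outputs or still unexplored.

**Theorem 1.** *Fix $t\le T$ and drop time indices. Suppose the columns of $U$ have norm at most $\sqrt\lambda$, and let $V$ be arbitrary. Put*

$$\widehat U=U/\sqrt\lambda,\qquad B=(I+AA^\top)^{-1/2}A,\qquad W=B\widehat U,\qquad X=W^\top W.$$

*Then $P=I-\widetilde CA$ is invertible, and*

$$P=I-\widehat U\psi(X)W^\top B,\qquad P^{-1}=I+\widehat U\,(\psi/f)(X)\,W^\top B. \tag{8}$$

*For every candidate $x$,*

$$\tfrac13\sqrt\lambda\,\omega_t(x)\ \le\ \widetilde R_t(x)\ \le\ 6\kappa_t\sqrt\lambda\,\omega_t(x). \tag{9}$$

*Proof.* Let $Z=(I+\widehat U\widehat U^\top)^{-1/2}$, so that $\|Zz\|=\sqrt\lambda\|z\|_{G^{-1}}$. Since $\|B\|\le1$, we have $\|X\|\le\|\widehat U\|_F^2\le T\le4^J$. Hence (6) applies on the spectrum of $X$.

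*Step 1 (composition).* Substitute $C'=C(I+AA^\top)^{1/2}$ in (2). Then $CA=C'B$, and the objective equals

$$\lambda\big(\|\widehat U-C'W\|_F^2+4^j\|C'\|_F^2\big).$$

Its minimizer is $C'=\widehat U(X+4^jI)^{-1}W^\top$. Averaging over $j$ gives the first formula in (8).

*Step 2 (inverse).* Since $W^\top B\widehat U=X$,

$$P\widehat U=\widehat Uf(X). \tag{10}$$

Therefore $P\big[I+\widehat U(\psi/f)(X)W^\top B\big]=P+\widehat U\psi(X)W^\top B=I$.

*Step 3 (lower bound).* By (8),

$$ZP^{-1}=Z\,[\,I,\ \widehat U\,]\begin{bmatrix}I\\(\psi/f)(X)W^\top B\end{bmatrix}.$$

The matrix $Z[I,\widehat U]$ has orthonormal rows. For any function $g$, the norm $\|g(X)W^\top\|$ is the maximum of $\sqrt\nu\,|g(\nu)|$ over the spectrum of $X$. So (6) gives $\|ZP^{-1}\|^2\le1+25/4<9$. Thus $\|Zz\|\le3\|Pz\|$ for all $z$.

*Step 4 (margin transfer from $A$ to $B$).* Split $z=z_1+z_2$ with $z_1=(I+A^\top A)^{-1}z$. Diagonalizing $A^\top A$ shows that $\|Bz\|^2=\|Az_1\|^2+\|z_2\|^2$. Apply (7) to $z_1$, and use $\|Zz_1\|^2\le2\|Zz\|^2+2\|z_2\|^2$. With $m=(1+\sqrt2)\kappa_t$,

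$$\|z\|\le\|z_2\|+\kappa_t\big(\|Az_1\|^2+2\|z_2\|^2+2\|Zz\|^2\big)^{1/2}\le m\big(\|Bz\|^2+\|Zz\|^2\big)^{1/2}.$$

Take $z=\widehat Uc$. Since $\|Z\widehat U\|\le1$, we obtain

$$\|\widehat Uc\|\le m\,\|(I+X)^{1/2}c\|\qquad\text{for all }c. \tag{11}$$

*Step 5 (upper bound).* By (10), (11) and (6), $\|P\widehat U\|\le2m$. By (8), (11) and (6),

$$\|P\|\le1+m\sup_{0\le\nu\le4^J}\sqrt{\nu(1+\nu)}\,\psi(\nu)\le1+m.$$

Consequently

$$\|PZ^{-1}\|^2=\|P(I+\widehat U\widehat U^\top)P^\top\|\le(1+m)^2+4m^2\le(18+12\sqrt2)\kappa_t^2<36\kappa_t^2 .$$

Thus $\|Pz\|\le6\kappa_t\|Zz\|$ for all $z$. □

The lower bound holds for any outputs, so the new bonus can always cover a width-shaped error. The margin only limits how much it overshoots.

## 4 Regret Under Noise and Drift

**Lemma 1 (Reward error).** *Assume H1–H3 and (5). Let $\beta=S\sqrt\lambda+D+\sigma\sqrt\ell$. With probability at least $1-\delta$, for all $t\le T$ and $x\in\mathcal X_t$,*

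$$|\widehat r_t(x)-r^\star(x)|\le\beta\,\omega_t(x)+\Delta_t.$$

*Proof.* We have $V^\top w=U^\top\theta+\epsilon+\eta$, where $\epsilon_s=a_s\theta^\top(\bar u(x_s)-u_s(x_s))$ and $\eta_s=a_s\mu^\top\xi_s$. With $u=u_t(x)$,

$$\widehat r_t(x)-\theta^\top u=(-\lambda\theta+U\epsilon+U\eta)^\top G_t^{-1}u .$$

Here $\|\lambda\theta\|_{G_t^{-1}}\le S\sqrt\lambda$ and $\|U\epsilon\|_{G_t^{-1}}\le\|\epsilon\|\le D$. The $s$-th column of $U$ is $\mathcal H_s$-measurable, and $\eta_s$ is conditionally $\sigma$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$, for all $t$,

$$\|U\eta\|_{G_t^{-1}}^2\le\sigma^2\big(\log\det(G_t/\lambda)+2\log(1/\delta)\big).$$

The right side is at most $\sigma^2\ell$. Apply Cauchy–Schwarz and add $|\theta^\top u-r^\star(x)|\le\Delta_t$. □

The next lemma controls the whole output noise, with no dependence on the dimension of the lift. Its proof adapts the recursion of Dani et al. (2008). Related Hilbert-space inequalities appear in Oliveira (2026).

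**Lemma 2 (Output noise).** *Assume H3 and H4. Let $N_{t-1}$ have columns $n_s=a_s(v_s(y_s)-m_s)$. With probability at least $1-\delta$, for all $t\le T$,*

$$\Phi_t:=\|N_{t-1}U_{t-1}^\top G_t^{-1/2}\|_F^2\le B_v^2\ell .$$

*Proof.* We may assume $B_v>0$. Let $u$ be the input column stored in round $t$. Put $o_t=u^\top G_t^{-1}u$ and $h_t=N_{t-1}U_{t-1}^\top G_t^{-1}u$. Both are $\mathcal H_t$-measurable. The Sherman–Morrison formula gives

$$\Phi_{t+1}=\Phi_t+Y_t+\|n_t\|^2\frac{o_t}{1+o_t},\qquad Y_t=\frac{2n_t^\top h_t-\|h_t\|^2}{1+o_t}.$$

The vector $n_t$ is conditionally centered and has norm at most $B_v$. By Hoeffding's lemma,

$$\mathbb E\big[e^{Y_t/(2B_v^2)}\mid\mathcal H_t\big]\le\exp\Big(\frac{\|h_t\|^2}{2B_v^2(1+o_t)^2}-\frac{\|h_t\|^2}{2B_v^2(1+o_t)}\Big)\le1.$$

By Ville's inequality, with probability at least $1-\delta$ every partial sum of the $Y_t$ is at most $2B_v^2\log(1/\delta)$. Finally, $\sum_to_t/(1+o_t)\le\sum_t\log(1+o_t)=\gamma_T$ by Fact A.2. □

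**Lemma 3 (Fitted margin).**

*(a) Assume H2–H4 and (5). On the event of Lemma 2,*

$$\kappa_t\le1+\frac1{s_A}\Big(1+\frac{2D+B_v\sqrt\ell}{\sqrt\lambda}\Big).$$

*(b) Under NRB, $\kappa_t\le\sqrt{\bar M}$.*

*Proof.* Fix $z$. Put $c=U^\top G^{-1}z$ and $\omega=\|z\|_{G^{-1}}$. Since $UU^\top=G-\lambda I$,

$$z=Uc+\lambda G^{-1}z,\qquad Az=Vc,\qquad \|c\|^2+\lambda\|G^{-1}z\|^2=\omega^2. \tag{12}$$

(a) Let $\bar U$ have columns $a_s\bar u(x_s)$. Then $V=A^\star\bar U+E+N$ with $\|E\|\le D$. Also $\|U-\bar U\|\le D/S\le D/s_A$. Lemma 2 gives $\|Nc\|=\|NU^\top G^{-1}z\|\le B_v\sqrt\ell\,\omega$. Hence

$$s_A\|\bar Uc\|\le\|A^\star\bar Uc\|\le\|Az\|+(D+B_v\sqrt\ell)\,\omega.$$

By (12),

$$\|z\|\le\|\bar Uc\|+\Big(\frac D{s_A}+\sqrt\lambda\Big)\omega\le\frac{\|Az\|}{s_A}+\Big(1+\frac{2D+B_v\sqrt\ell}{s_A\sqrt\lambda}\Big)\sqrt\lambda\,\omega .$$

The sum of the two coefficients bounds $\kappa_t$.

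(b) NRB says that $U^\top U\preceq(\bar M-1)(V^\top V+\lambda I)$ for the unweighted columns. Conjugating by $\operatorname{diag}(a_s)$ and using $a_s\le1$ gives the same inequality for the weighted columns. By (12) and Cauchy–Schwarz,

$$\|z\|\le\sqrt{\bar M-1}\,\big(\|Az\|^2+\lambda\|c\|^2\big)^{1/2}+\lambda\|G^{-1}z\|\le\sqrt{\bar M}\,\big(\|Az\|^2+\lambda\omega^2\big)^{1/2}.\qquad\square$$

Part (a) shows what fitted outputs gain. The noise enters only through $NU^\top G^{-1/2}$, of order $\sqrt{\gamma_T}$. An inverse head trained on observed outputs faces $N$ itself, of order $\sqrt T$.

**Theorem 2 (Square-root regret).** *Assume H1–H3. Run Algorithm 1 with weights satisfying (5) and with $b=3\beta/\sqrt\lambda$.*

*(a) Assume H4 and take $\sqrt\lambda=L+D+B_v\sqrt\ell$. With probability at least $1-2\delta$,*

$$\mathrm{Reg}(T)\le38\Big(1+\frac3{s_A}\Big)\Big[SL+(S+1)D+(SB_v+\sigma)\sqrt\ell\,\Big]\sqrt{T\gamma_T}+2\Sigma_\Delta. \tag{13}$$

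*(b) Assume NRB instead of H4, and take any $\lambda\ge L^2$. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le38\sqrt{\bar M}\,\big[S\sqrt\lambda+D+\sigma\sqrt\ell\,\big]\sqrt{T\gamma_T}+2\Sigma_\Delta. \tag{14}$$

*Proof.* Work on the event of Lemma 1, and let $\kappa=\max_t\kappa_t$.

*Step 1 (optimism).* By (9), every candidate satisfies $\beta\omega_t(x)\le b\widetilde R_t(x)\le18\kappa\beta\omega_t(x)$. Since $x_t$ maximizes the score,

$$\max_{x\in\mathcal X_t}r^\star(x)\le\widehat r_t(x_t)+b\widetilde R_t(x_t)+\Delta_t\le r^\star(x_t)+19\kappa\beta\,\omega_t(x_t)+2\Delta_t.$$

*Step 2 (summation).* By Cauchy–Schwarz, (5) and Fact A.2,

$$\sum_t\omega_t(x_t)\le\Big(\sum_ta_t^{-2}\Big)^{1/2}\Big(\sum_ta_t^2\omega_t(x_t)^2\Big)^{1/2}\le2\sqrt{T\gamma_T}.$$

Hence $\mathrm{Reg}(T)\le38\kappa\beta\sqrt{T\gamma_T}+2\Sigma_\Delta$.

*Step 3 (margin).* In case (a), $2D+B_v\sqrt\ell\le2\sqrt\lambda$, so Lemma 3(a) gives $\kappa\le1+3/s_A$ on the event of Lemma 2. In case (b), Lemma 3(b) gives $\kappa\le\sqrt{\bar M}$. Substitute the value of $\beta$. □

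**Comparison with [RT].** Use the weights with $D=\Sigma_\Delta/\sqrt T$, hold the structural constants fixed, and read $\gamma_T\ge1$ as its bound $\Gamma$. Both parts give

$$\mathrm{Reg}(T)=\widetilde O\big(\gamma_T\sqrt T+\sqrt{\gamma_T}\,\Sigma_\Delta\big).$$

Part (b) uses only hypotheses of [RT, Theorem 5], whose best tuning gives $\widetilde O(\gamma_T^{2/3}T^{2/3})$. Without noise, part (a) uses only hypotheses of [RT, Theorem 3]. It gives $O(\sqrt{T\gamma_T})$ whenever $\Sigma_\Delta=O(\sqrt T)$. This covers their Tiers C and L, where their bound has a $T^{3/4}$ term. The dependence on the margin also improves from $s_A^{-2}$ to $s_A^{-1}$.

**Optimality.** For linear bandits on $\{\pm p^{-1/2}\}^p$ with standard Gaussian noise, $\|\theta\|\le1$ and $T\ge p^2$, every policy has worst-case expected regret $\Omega(p\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.1, rescaled). Appending the played action to the observation reveals nothing new and gives NRB with $\bar M=2$. So the noise term of (14) is minimax optimal up to logarithms.

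**The drift term.** For changing action sets, the misspecification bound of Foster et al. (2020) gives a drift term $\sqrt{pT}E_\infty$. The weighted regression of He et al. (2022) gives $p\Sigma_\Delta$. Liu et al. (2024) obtain $\sqrt p\,\Sigma_\Delta$ for a fixed action set. Theorem 2 gives $\sqrt p\,\Sigma_\Delta$, up to logarithms, for changing sets. It relies on knowing the schedule $(\Delta_t)$, which those works do not assume.

## 5 Lower Bounds

In this section the columns are unweighted. A *ridge-residual policy* fixes $\lambda\ge1$ and plays a maximizer of

$$\widehat r_t(x)+g_t\big(R_t(u_t(x))\big).$$

The functions $g_t:[0,\infty)\to\mathbb R$ are arbitrary. They may be random, may depend on the history, and need not be monotone or optimistic. The algorithm of [RT] has $g_t(R)=bR+\tilde b\sqrt R$.

All three proofs offer two candidates with equal residuals. The bonus then cancels, and the policy must take the larger predicted reward. Let $\mathbf e_i$ denote the standard basis vectors.

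### 5.1 The exact rate when NRB holds

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $d\ge2$, $T\ge16d$, $\lambda\ge1$ and $\sigma,E_0\in[0,1]$. There is an instance with $p=2d$, $\tau=0$ and at most two candidates per round such that:*

- *H1–H4 hold with $L=s_A=1$, $S=\|A^\star\|=\sqrt2$, $B_v=\sigma$ and $E_\infty\le E_0$;*
- *NRB holds with $\bar M=3$;*
- *every ridge-residual policy with parameter $\lambda$ satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\min\Big\{T,\ \sqrt{\lambda dT}+\big(\sigma\sqrt d+E_0\big)\lambda^{-1/4}d^{1/4}T^{3/4}\Big\}. \tag{15}$$

*In particular, for every $\lambda$ the expected regret is at least $c_0\min\{T,(\sigma dT)^{2/3}\}$.*

*Proof.* Actions lie in the unit ball of $\mathbb R^{2d}$. Let $\bar u(x)=x$ and $F^\star(x)=(\theta^\top x,\,x)$, where $\theta$ is a unit vector in the span of $\mathbf e_1,\dots,\mathbf e_d$. The reward is the first output coordinate, and only that coordinate is ever noisy. Thus $A^\star=[\theta^\top;I]$. Put

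$$k=T/d,\qquad n=\Big\lfloor\tfrac14\min\{k,\sqrt{\lambda k}\}\Big\rfloor\ge1.$$

We have $\lambda+n\ge\frac14\sqrt{\lambda k}$. For $\lambda\le k$ this follows from $\lambda\ge1$, and for $\lambda>k$ from $\lambda\ge\sqrt{\lambda k}$.

*Step 1 (forced phase).* The instance first offers singletons, so that each of $\mathbf e_1,\dots,\mathbf e_d$ is stored $n$ or $2n$ times. This takes at most $T/2$ rounds. Let $\widehat\theta=A^\top w$ at the end of the phase. Let $\rho$ be the distance from $\theta$ to the line through $\widehat\theta$, with $\rho=0$ if $\widehat\theta=0$. There are three versions of the phase.

*(Bias.)* Take $\theta=(\mathbf e_1+\mathbf e_2)/\sqrt2$, with no noise or drift. Offer $\mathbf e_1$ for $2n$ rounds and each other direction for $n$ rounds. Then $\widehat\theta=(q_1\mathbf e_1+q_2\mathbf e_2)/\sqrt2$, with $q_1=2n/(2n+\lambda)$ and $q_2=n/(n+\lambda)$. So

$$\rho\ge\frac{q_1-q_2}{2q_1}=\frac{\lambda}{4(n+\lambda)}\ge\frac18\min\{1,\sqrt{\lambda/k}\}.$$

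*(Noise.)* Take $\theta=\mathbf e_1$ and no drift. Offer each direction $n$ times, with independent uniform $\pm\sigma$ reward noise. Then $\widehat\theta$ is proportional to $\mathbf e_1+(\sigma/n)\sum_i\zeta_i\mathbf e_i$, where the $\zeta_i$ are independent sums of $n$ random signs. The first coordinate of this vector has absolute value at most $2$. With $Y=\sum_{i=2}^d\zeta_i^2$, it follows that $\rho\ge\min\{1,\sigma\sqrt Y/n\}/\sqrt5$. We have $\mathbb EY=(d-1)n$ and $\mathbb EY^2\le3(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge dn/4$ with probability at least $1/12$. Hence

$$\mathbb E\rho\ge\frac1{24\sqrt5}\min\{1,\sigma\sqrt{d/n}\}.$$

*(Drift.)* Take $\theta=\mathbf e_1$, no noise, $n$ rounds per direction, and $\varphi=E_0/\sqrt{2n}$. In the rounds for $\mathbf e_2$, offer $\cos\varphi\,\mathbf e_2+\sin\varphi\,\mathbf e_1$, and let $u_t$ be the planar rotation that sends this action to $\mathbf e_2$. Set $\Delta_t=\sqrt2\varphi$ in these rounds and use $u_t=\bar u$ otherwise. Then $E_\infty=E_0$, and $\widehat\theta$ is proportional to $\mathbf e_1+\sin\varphi\,\mathbf e_2$. So

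$$\rho\ge\sin\varphi/\sqrt2\ge E_0/(3\sqrt n).$$

Since $n\le\sqrt{\lambda k}$, in one of the three versions $T\,\mathbb E\rho$ is at least a universal constant times the minimum in (15). Use that version. All later rounds are free of noise and drift.

*Step 2 (NRB).* The matrix $V$ contains $\bar U$ as a block, and $\|U-\bar U\|\le1\le\sqrt\lambda$. So $\|Uc\|^2\le2(\|Vc\|^2+\lambda\|c\|^2)$ for all $c$. This gives $\|M_{t-1}\|\le3$ on every history.

*Step 3 (tied candidates).* If $\rho=0$, offer only the zero action from now on. Otherwise, normalize the component of $\theta$ orthogonal to $\widehat\theta$ and tilt it slightly toward $-\widehat\theta$. This gives a unit vector $z$ in the first $d$ coordinates with

$$\widehat\theta^\top z<0,\qquad \theta^\top z\ge\rho/2 .$$

Let $j_t$ cycle through $d+1,\dots,2d$. In each remaining round offer

$$\{\,z/36,\ \alpha_t\mathbf e_{j_t}\},\qquad \alpha_t=\min\Big\{1,\frac{R_t(z)}{36R_t(\mathbf e_{j_t})}\Big\}.$$

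Call the second candidate the decoy. Its reward is zero.

*Step 4 (the decoy is always played).* We show by induction that the decoy is played and that $\alpha_t\le\frac23\sqrt{\lambda/k}$. Suppose both hold in the earlier rounds of this phase. Then $G_t$ is diagonal and $A_t^\top w=\widehat\theta$. Each decoy direction $j$ has been used at most $2k$ times, so

$$(G_t)_{jj}\le\lambda+2k\cdot\frac{4\lambda}{9k}\le2\lambda.$$

By (4) and Step 2, $R_t(\mathbf e_{j_t})\ge1/2$ and $R_t(z)\le3\lambda/(\lambda+n)$. Therefore

$$\frac{R_t(z)}{36R_t(\mathbf e_{j_t})}\le\frac{\lambda}{6(\lambda+n)}\le\min\Big\{\frac16,\ \frac23\sqrt{\lambda/k}\Big\}.$$

The truncation in $\alpha_t$ is inactive, so the two residuals are equal. The decoy has predicted reward zero and $z/36$ has negative predicted reward. The decoy is played.

*Step 5 (summation).* Each of at least $T/2$ rounds costs at least $\rho/72$. This proves (15). For the last claim, apply $a+a'\ge a^{1/3}a'^{2/3}$ with $a=\sqrt{\lambda dT}$ and $a'=\sigma\lambda^{-1/4}(dT)^{3/4}$. □

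On these instances $\gamma_T=O(d\log T)$. The proof of [RT, Theorem 5] does not use A4 once NRB is granted, so it applies here. Its upper bound matches (15) in $T,d,\lambda,\sigma$ and $E_0$, up to logarithms. Algorithm 1 has regret $O(d\sqrt T\log T)$ on the same instances, with probability at least $1-1/T$.

### 5.2 Linear regret when NRB fails

Let actions lie in $[-\frac12,\frac12]^2$, with $u_t(x)=x$ and $\mu=(\frac12,\frac1{20})$. The output $y\in\{\pm1\}^2$ has independent coordinates and mean $x$. The noise covariance is at least $\frac34I$. With $\tau=0$, H1–H4 hold with $A^\star=I$, $L=S=s_A=\sigma=1$ and $B_v=3$. So Algorithm 1 has regret $O(\sqrt T\log T)$ with probability at least $1-2/T$, for any candidate sets.

**Theorem 4.** *In this model, let $T$ be a multiple of $4$. Fix any $\lambda\ge1$ and any time-invariant lift $v$; both may depend on $T$. There are candidate sets of size at most two on which every ridge-residual policy satisfies*

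$$\mathrm{Reg}(T)\ge\frac T{80}\qquad\text{and}\qquad\|M_{t-1}\|\ge1+\frac T{20\lambda}\quad\text{for all }t>T/2,$$

*with probability at least $1-c_1e^{-c_2T}$, for universal $c_1,c_2>0$.*

*Proof.* For the first $T/2$ rounds, alternate the singletons $\{\frac12\mathbf e_2\}$ and $\{-\frac12\mathbf e_2\}$. Afterwards offer $\{\frac12\mathbf e_2,\ h_t\mathbf e_1\}$, where $h_t=\min\{\frac12,R_t(\frac12\mathbf e_2)\}$.

Couple the policy with the trajectory that always takes $\frac12\mathbf e_2$ in the second half. We show that with high probability the policy never leaves this trajectory. On it, $U_{t-1}=\mathbf e_2c^\top$ with deterministic entries $c_s=\pm\frac12$.

*Step 1 (a good event).* Under either forced action, each of the four outputs has probability at least $1/8$. The variables $c_s\mu^\top y_s$ are independent and bounded, with mean $1/80$. By Hoeffding's inequality and a union bound, the following hold with the stated probability:

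- each of the eight action–output combinations occurs at least $T/40$ times in the first half;
- $\sum_{s<t}c_s\mu^\top y_s>0$ for all $t>T/2$.

*Step 2 (collisions).* The first half then contains at least $T/10$ disjoint pairs of rounds $(s,s')$ with equal outputs and opposite actions. Whatever the lift, the vectors $(\mathbf e_s-\mathbf e_{s'})/\sqrt2\in\mathbb R^{t-1}$ lie in $\ker V$. They are orthonormal, and each has squared inner product $1/2$ with $c$. The matrix $\lambda(V^\top V+\lambda I)^{-1}$ lies between the projection onto $\ker V$ and the identity. Hence

$$\frac T{20}\le Q:=\lambda c^\top(V^\top V+\lambda I)^{-1}c\le\|c\|^2\le\frac T4.$$

Since $M_{t-1}=I+(Q/\lambda)\mathbf e_2\mathbf e_2^\top$, the bound on $\|M_{t-1}\|$ follows.

*Step 3 (ties).* By (4),

$$R_t(\mathbf e_1)=1,\qquad R_t(\mathbf e_2)=\frac{\lambda+Q}{\lambda+\|c\|^2}\in\Big[\frac15,1\Big].$$

So $h_t\ge1/10$, and the two candidates have equal residuals. Step 1 gives $\widehat r_t(\frac12\mathbf e_2)>0=\widehat r_t(h_t\mathbf e_1)$. The policy stays on the trajectory. In each of $T/2$ rounds it loses $h_t/2-1/40\ge1/40$. □

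### 5.3 Some margin is necessary

**Proposition 1.** *Let $u_t(x)=x\in\mathbb R^3$ and $\tau=0$. Let the noiseless scalar output and reward be $(\mathbf e_1+\mathbf e_3)^\top x$. Let $C_t$ be any matrix determined by the past. There are candidate sets in the unit ball on which maximizing $\widehat r_t(x)+g_t(\|(C_tA_t-I)x\|)$ has regret at least $\lfloor T/2\rfloor/4$, for all $g_t$.*

*Proof.* Offer $\{\mathbf e_3\}$ in round 1. Before each even round we maintain that $G_t$ is diagonal and that $A_t$ is a positive multiple of $\mathbf e_3^\top$.

In an even round, the residual of $\frac12\mathbf e_2+\epsilon\mathbf e_3$ tends to $1/2$ as $\epsilon\to0$. Choose $\epsilon\in(0,1/8]$ for which this residual $h$ lies in $[3/8,1]$. Offer this action together with $h\mathbf e_1$. The latter has residual $h$ and predicted reward zero. So the former is played, at a loss of $h-\epsilon\ge1/4$.

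In the next round offer only $-\frac12\mathbf e_2+\epsilon\mathbf e_3$. This restores both invariants. □

## 6 Implementation

**Gradient descent.** Each problem (2) is a strongly convex quadratic, with row-wise Hessian $2[A(UU^\top+4^j\lambda I)A^\top+4^j\lambda I]$. Its condition number is at most $1+T\|A\|^2$, so gradient descent converges linearly and no matrix is inverted. The matrix $B$ is needed only in the analysis. Scoring a candidate takes one forward and one inverse product, because the heads are averaged first. A uniform score error $\varepsilon$ adds at most $2\varepsilon T$ to (13) and (14).

**Kernel form.** Let $K_U=U^\top U$, $K_V=V^\top V$, $k_x=U^\top u_t(x)$ and $H=(K_U+\lambda I)^{-1}$. Then $A=VHU^\top$. The push-through identity gives $B^\top B=U\Omega U^\top$, with

$$\Omega=HK_V(I+HK_UHK_V)^{-1}H.$$

Put $\alpha=\lambda^{-1}\psi(K_U\Omega K_U/\lambda)K_U\Omega k_x$. By (8),

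$$\widetilde R_t(x)^2=\alpha^\top K_U\alpha-2\alpha^\top k_x+\|u_t(x)\|^2 .$$

The method therefore applies to tangent features through their Gram matrices.

## 7 Discussion

**What changes.** [RT] concluded that a round trip through observation space loses a polynomial factor to width-based bonuses under noise. Theorems 3 and 4 prove this for their ridge inverse head. Theorem 2 shows that a differently trained inverse head removes the loss.

**What remains.** The bonus needs a margin, which width-based bonuses do not, and (13) pays for $1/s_A$ and $B_v$. Training takes $O(\log T)$ inverse fits per round. The lower bounds use candidate sets that depend on past observations. This is allowed in [RT, Theorems 2, 3 and 5], but not in their fixed-pool NTK theorem.

**Open problems.** (1) Determine the optimal dependence on $s_A$ for inverse heads of bounded norm. (2) For $K$ obliviously chosen candidates per round, decide whether a round-trip method can reach $\widetilde O(\sqrt{T\gamma_T\log K})$. The usual elimination argument needs widths that are independent of the noise, and $\widetilde R_t$ is not.

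## Reproducibility Statement

The proofs use standard inequalities, the self-normalized bound stated in Lemma 1, and identity (1) from [RT]. The optimality remark uses the minimax bound stated in Section 4. The remaining facts are proved in Appendix A.

## A Auxiliary Facts

**Fact A.1 (Filter bounds).** *The inequalities (6) hold on $[0,4^J]$.*

*Proof.* The first follows from $4^j\ge1$ and $\sum_j\pi_j=1$.

For the second, note that $f\le1$, which settles $\nu=0$. For $\nu>0$ put $r_j=2^{-j}\sqrt\nu$. Spreading the weight $\pi_J$ over the indices $j\ge J$, with weights $2^{-j-1}$, can only increase $f$. So

$$\sqrt\nu f(\nu)\le\frac12\sum_{j\ge0}\frac{r_j}{1+r_j^2}\le\frac12\sum_{j\in\mathbb Z}\min\{r_j,1/r_j\}.$$

Let $r$ be the unique $r_j$ in $(1/2,1]$. The last sum equals $2r+1/r\le3$. Hence $(1+\nu)f(\nu)^2\le1+9/4<4$.

For the third, the first inequality gives $f=1-\nu\psi\ge1/(1+\nu)\ge\psi$. This settles $\nu\le1$. For $1<\nu\le4^J$, choose $k\le J$ with $r_k\in(1/2,1]$. Since $\sum_{j\ge k}\pi_j=2^{-k}$,

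$$\sqrt\nu f(\nu)\ge\frac{r_k}{1+r_k^2}\ge\frac25.$$

As $\nu\psi(\nu)\le1$, we get $\sqrt\nu\,\psi/f\le1/(\sqrt\nu f)\le5/2$. □

**Fact A.2 (Elliptical potential).** *Let $o_t=a_t^2\omega_t(x_t)^2$. Under H3, $\sum_t\log(1+o_t)=\gamma_T$ and $\sum_to_t\le2\gamma_T$.*

*Proof.* This is the standard argument. The rank-one update gives $\det G_{t+1}=(1+o_t)\det G_t$, and the first claim follows by telescoping. Since $o_t\le L^2/\lambda\le1$, we have $o_t\le2\log(1+o_t)$. □
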